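# The Price of Bandit Feedback for Tree Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much bandit feedback costs when the benchmark is the class of tree policies with $K$ leaves and node classifiers from an arbitrary class $\mathcal F$. General-purpose algorithms have regret $K\sqrt{T\ln|\mathcal F|}$, but we show that over a wide range of parameters the minimax regret is
$$\sqrt{KT}\cdot\exp\Big(\Theta\big(\sqrt{\ln K\cdot\ln\ln|\mathcal F|}\,\big)\Big).$$
The same rate, with $1/h$ in place of $K$, governs $h$-smoothed regret against trees of unbounded depth, and no realizability assumption is needed.

## 1 Introduction

A contextual bandit learner sees a context, takes an action, and learns the loss of that action alone. To handle continuous actions, Majzoubi et al. [1] use *tree policies*. A context descends a binary tree, directed at each node by a classifier from a base class $\mathcal F$, and the leaf it reaches names the action.

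The usual analysis charges twice for the size of such a tree. With $K$ actions and a policy class $\Pi$, the standard regret bound is $O(\sqrt{KT\ln|\Pi|})$ [2, 3]. A tree with $K$ leaves also has $K-1$ classifiers, so $\ln|\Pi|\approx KL$, where $L=\ln|\mathcal F|$. The bound becomes $K\sqrt{TL}$, against $\sqrt{KTL}$ with full information.

The same product appears when actions are smoothed with bandwidth $h$. Against trees of arbitrary depth, the guarantee of [4] is nontrivial only after $L/h^2$ rounds. That of [1], which also assumes realizability, needs $L/h^3$ rounds.

Must a learner really pay for the number of actions *times* the number of nodes? We show that the second factor can be almost removed, and we determine what remains. Our contributions are the following.

- We give an algorithm with regret $\sqrt{KT}\exp(O(\sqrt{\ln K\ln L}))$ when $\ln T\lesssim L\le K$ (Theorem 1). It works for every base class and every distribution.
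- We obtain the corresponding smoothed regret bound against trees of unbounded depth (Theorem 2). When $L=h^{-o(1)}$, it is nontrivial after $h^{-1-o(1)}$ rounds.
- We prove a lower bound of the same form (Theorem 3). In particular, no algorithm has regret $\sqrt{KT}\,\mathrm{poly}(L,\ln T)$.

**Discussion.** If the learner knew which contexts the best tree sends to a node, it could confine that node's exploration to them. These regions are unknown, and an action may look good on many regions that belong to no good tree. The contexts also have no geometry to guide the search.

Our algorithm lets actions bid for contexts, and each node uses the prices paid by its own leaves to narrow down its region. If the search is expensive, then prices are high, which can happen only when the learner is already improving on its current policy.

The rate comes from a trade-off. View the tree as having $s$ levels of arity $K^{1/s}$. The arity is paid for once, while a factor polynomial in $L$ is paid at every level. The lower bound forces the same trade-off.

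The results are statistical. Our algorithm enumerates regions and is not computationally efficient. It improves on the standard bound only when $K$ exceeds a fixed power of $L+\ln T$.

**Related work.** Smoothed regret is due to Krishnamurthy et al. [4], and the tree benchmark to [1]. Zhu and Mineiro [5] obtain $\sqrt{T/h}$-type smoothed regret, and Sen et al. [6] exploit a hierarchy of actions. Both require a well-specified regression model of the losses. The price of bandit feedback has been studied for multiclass classification [7, 8]. Erez et al. [9] remove the factor $K$ from the leading term of the sample complexity when rewards are sparse. We allow arbitrary losses and use only the structure of the policies.

Several of our tools are borrowed. Random tolerances on a tree of large arity are the precision sampling method of Andoni, Krauthgamer and Onak [10, 11]. Their work on edit distance, which also has a recursive lower bound, is the closest in technique. At the leaves we combine sleeping experts [12], implicit exploration [13] and exponential prices [14]. Internal nodes use halving [15], and our rounding of continuous actions is min-wise sampling [16].

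## 2 Preliminaries

**Setting and key definitions.** Pairs $(x_t,\ell_t)$ are drawn i.i.d. from an unknown distribution, with $x_t\in\mathcal X$ and $\ell_t:[0,1]\to[0,1]$. In each of $T\ge2$ rounds the learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. Let $\mu$ be the law of the context and $\lambda_0(\pi)$ the expected loss of a possibly randomized policy $\pi$.

The *window* of $a$ is $[a-h,a+h]\cap[0,1]$. The smoothed loss $\lambda_h(\pi)$ is the expected loss of playing uniformly in the window of $\pi(x)$. The mean of a loss function over the window of $a$ is $1/h$-Lipschitz in $a$ [4].

**Tree policies.** Let $\mathcal F$ be a known finite class of maps $\mathcal X\to\{\mathtt{left},\mathtt{right}\}$. We assume it contains both constants, since adding them only strengthens the benchmark.

For $K=2^D$, a policy in $\mathcal F_K$ is a complete binary tree of depth $D$ with a member of $\mathcal F$ at each internal node. Its leaves are labelled $0,\frac1K,\dots,\frac{K-1}K$ from left to right, and it outputs the label that the context reaches. Put $\mathcal F_\infty=\bigcup_K\mathcal F_K$.

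We will use only one property of these policies.

**Definition 1.** A *hierarchy* is a complete $B$-ary tree of height $s\ge1$, with $B\ge2$, whose $N=B^s$ leaves are labelled by actions. Given a map $\pi$ from contexts to leaves, the *region* $S_v$ of a node $v$ is the set of contexts mapped to leaves under $v$. Let $\mathcal S$ be a finite family of sets containing $\emptyset$ and $\mathcal X$. We call $\pi$ an *$\mathcal S$-policy* if all its regions belong to $\mathcal S$.

**The performance benchmark.** Following [1], define
$$\mathrm{Reg}(T,\Pi,h)=\mathbb E\sum_{t=1}^T\ell_t(a_t)-T\inf_{\pi\in\Pi}\lambda_h(\pi).$$
The case $h=0$ is ordinary regret.

**Miscellaneous notation.** We write $L=\ln|\mathcal F|$ and $\bar L=3+L+\ln T$. The letter $C$ denotes a sufficiently large absolute constant.

Leaves have height $0$ and are numbered $1,\dots,N$ from the left. Given a measure $\nu_a$ on $\mathcal X$ for each leaf $a$, let $\nu_v$ be the sum over leaves under $v$, and $\nu_{<v}$ the sum over leaves to the left of those. Put $\nu_{\le v}=\nu_{<v}+\nu_v$. Total mass is denoted by $\|\cdot\|$.

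## 3 Algorithm

Our algorithm, TAP (tree auction with precision sampling), takes a hierarchy and a family $\mathcal S$. Its parameters are
$$\Lambda=\lceil10\ln(|\mathcal S|NT)\rceil,\qquad \delta=\frac1{4NT^2},\qquad J=(2\Lambda)^s,\qquad\Gamma=2\Lambda J .$$
It proceeds in epochs, each of which improves a baseline policy $\beta$.

> **Algorithm 1: TAP**
>
> Start with any policy $\beta$. For $k=0,1,\dots$:
> 1. Set $\epsilon=\epsilon_k=(1-\frac1{2\Gamma})^k$ and $n=\lceil160\Lambda^2B^2J^3N/\epsilon^2\rceil$.
> 2. If fewer than $(J+1)n$ rounds remain, play $\beta$ until the end.
> 3. Play $\beta$ for $n$ rounds. Let $\hat\mu$ be the empirical law of their contexts.
> 4. Call $\mathtt{Search}_s$ with $R_{\rm root}=\mathcal X$ and $\tau_{\rm root}=\epsilon$.
> 5. Replace $\beta$ by the uniform mixture of the randomized policies used in the $Jn$ rounds of step 4.

A call to $\mathtt{Search}_i$ receives a *search set* $R_v\subseteq\mathcal X$ and a *tolerance* $\tau_v$ for every node $v$ of height $i$. It returns a *price measure* $\nu_a$ on $\mathcal X$ for every leaf $a$.

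### 3.1 Bidding at the leaves

The leaves bid, from left to right, for a total probability of at most $1/2$. Once probability $Q$ has been sold, the price is
$$\phi(Q)=\epsilon\big((1+1/\epsilon)^{2Q}-1\big).$$
Thus $\phi(0)=0$ and $\phi(1/2)=1$.

> **Algorithm 2: $\mathtt{Search}_0$**
>
> For each leaf set $\eta_a=\Lambda/(n\tau_a)$, $\nu_a=0$, $W_{a,0}=1$, and $W_{a,S}=\delta/|\mathcal S|$ for $S\in\mathcal S$. Repeat for $n$ rounds:
> 1. Observe $x$ and set $Q_0=P_0=0$. For $a=1,\dots,N$, set
> $$d_a=\mathbf 1\{x\in R_a\}\sum_{S\ni x}\frac{W_{a,S}}{W_{a,0}},\quad q_a=\min\{d_a,\tfrac12-Q_{a-1}\},\quad Q_a=Q_{a-1}+q_a,\quad P_a=\phi(Q_a),$$
> and add mass $(P_a-P_{a-1})/n$ to $\nu_a$ at the point $x$.
> 2. Draw $U$ uniformly from $[0,1]$. If $U\in I_a:=(Q_{a-1},Q_a]$ for some $a$, play $a$. Otherwise play $\beta$. Let $y$ be the observed loss.
> 3. For each $a$ with $x\in R_a$, set $\omega_a=q_a/d_a$ and
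> $$g_a=2y\,\mathbf 1\{U>\tfrac12\}-\frac{y\,\mathbf 1\{U\in I_a\}}{q_a+\eta_a}.$$
> Multiply $W_{a,S}$ by $e^{\eta_a\omega_a(g_a-P_a)}$ for all $S\ni x$. Multiply $W_{a,0}$ by $1-\eta_aq_a(g_a-P_a)-5\eta_a^2$.

Here $g_a$ estimates how much better $a$ is than the baseline. A leaf bids more on sets where this improvement exceeds the price.

### 3.2 Searching for regions

Each internal node keeps a list of candidates for its region. Where the candidates concentrate, it searches all its children at a fine tolerance. Elsewhere it runs a cheap test with random tolerances. A candidate is removed when the test places little of the node's own price on it.

> **Algorithm 3: $\mathtt{Search}_i$, for $i\ge1$**
>
> For each node $v$ of height $i$, set $V_v=\mathcal S$, $M_v=0$ and $w_v(S)=\epsilon\hat\mu(S)+\tau_v/8$. Repeat $\Lambda$ times:
> 1. For each $v$, set $H_v=\{x:4BM_v\rho_v(x)>1\}$, where
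> $$\rho_v(x)=\frac1{|V_v|}\sum_{S\in V_v}\frac{\mathbf 1\{x\in S\}}{w_v(S)}\qquad(\rho_v=0\text{ if }V_v\text{ is empty}).$$
> 2. *Test call.* Call $\mathtt{Search}_{i-1}$ once. Each child $b$ of each $v$ gets the search set $R_v\setminus H_v$ and the tolerance $\tau_v\min\{1,\max\{\frac1{4B},\frac{\xi_b}{4\Lambda}\}\}$. The $\xi_b$ are fresh independent exponentials of mean one. Let $\nu'$ be the output.
> 3. *Full call.* Call $\mathtt{Search}_{i-1}$ once. Each child of each $v$ gets the search set $R_v\cap H_v$ and the tolerance $\tau_v/(4B)$. Let $\nu''$ be the output.
> 4. For each $v$, remove from $V_v$ every $S$ with $\nu'_v(S)\le w_v(S)/B$. Add $\|\nu'_v\|$ to $M_v$.
>
> Return the sum of the $2\Lambda$ outputs.

## 4 Performance guarantees

We state the guarantees here and prove them in Appendices B and C.

**Theorem 1.** For every finite $\mathcal F$ and every $K=2^D\ge2$, TAP with a suitable hierarchy and family satisfies, on every distribution,
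$$\mathrm{Reg}(T,\mathcal F_K,0)\le\sqrt{KT}\;\bar L^{C}\exp\big(C\sqrt{\ln K\ln\bar L}\big).$$
For an infinite base class of VC dimension $d\ge1$, the same bound is attainable with $L=d\ln T$.

For every $\alpha\in(0,1)$, this bound is at most $K^{1/2+\alpha}\sqrt T\,\bar L^{O(1/\alpha)}$. It covers, for example, trees with a linear classifier at each node.

The improvement can also change the exponent of $T$. Suppose $\mathbb E[\ell(a)\mid x]$ is $1$-Lipschitz in $a$ and $L=T^{o(1)}$. Truncating a tree to $K$ leaves costs at most $T/K$, so taking $K\approx T^{1/3}$ gives
$$\mathrm{Reg}(T,\mathcal F_\infty,0)\le T^{2/3+o(1)}.$$
The standard bound gives $T^{3/4+o(1)}$, and the exponent $2/3$ is necessary even without contexts [17].

Our next result needs no continuity of the losses.

**Theorem 2.** For every finite $\mathcal F$ and every $h\in(0,1]$, there is an algorithm that satisfies, on every distribution,
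$$\mathrm{Reg}(T,\mathcal F_\infty,h)\le\sqrt{T/h}\;\bar L^{C}\exp\big(C\sqrt{\ln(1/h)\ln\bar L}\big).$$

The exponential factor in these theorems is unavoidable.

**Theorem 3.** Let $K=2^D\ge2$, $T\ge K^3$ and $C\ln^2T\le L\le K$. There is a class $\mathcal F$ with $\ln|\mathcal F|\le L$ such that every algorithm has, on some distribution,
$$\mathrm{Reg}(T,\mathcal F_K,0)\ge\sqrt{KT}\,\exp\big(\tfrac1{24}\sqrt{\ln K\ln L}\big).$$
The same lower bound holds for $\mathrm{Reg}(T,\mathcal F_\infty,h)$ whenever $h\le1/(2K)$.

In this range $\bar L^C=\exp(O(\sqrt{\ln K\ln L}))$. The three theorems therefore determine the worst case over base classes up to the constant in the exponent. For smoothed regret, take $K$ to be the largest power of two not exceeding $1/(2h)$.

## 5 Conclusion

For tree policies over a base class of moderate size, bandit feedback costs less than any power of the number of actions and more than any power of its logarithm. We leave open the constant in the exponent. We also do not know whether the realizability assumption of [1] permits a smaller rate, since our lower bound does not impose it.

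## A Additional notation

Fix an $\mathcal S$-policy $\pi$ with regions $S_v$. Fix an epoch that fits within the horizon, and condition on everything before it.

For a pair $(x,\ell)$, let $\ell_\beta=\mathbb E_{a\sim\beta(x)}\ell(a)$ and $\Delta_a=\ell_\beta-\ell(a)$. Define the *advantage* of a node on a set $R$ by
$$A_v(R)=\sum_{\text{leaves }a\text{ under }v}\mathbb E\big[\mathbf 1\{x\in R\cap S_a\}\,\Delta_a\big].$$
It is additive over children and over disjoint sets. At the root,
$$A_{\rm root}(\mathcal X)=\mathrm{gap}(\beta):=\lambda_0(\beta)-\lambda_0(\pi).$$

By the choice of parameters, every tolerance at height $i$ satisfies
$$\epsilon(4B)^{i-s}\le\tau_v\le\epsilon,\qquad n\tau_v\ge160\Lambda B/\epsilon.\tag{1}$$
In particular, $\eta_a\le\epsilon/10$. We also have $1/\epsilon\le Jn\le T$ and
$$\Lambda\ge\max\big\{\ln(2|\mathcal S|/\delta^3),\ 2\ln(1+1/\epsilon),\ 9+4\ln B\big\}.\tag{2}$$

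Let $\mathcal E$ be the event that
$$\mu(S)/2-\Lambda/n\le\hat\mu(S)\le2\mu(S)+\Lambda/n\qquad\text{for all }S\in\mathcal S.$$
Markov's inequality applied to $e^{\pm n\hat\mu(S)}$ gives $\Pr(\mathcal E^c)\le2|\mathcal S|e^{-\Lambda}\le\delta$. On $\mathcal E$, (1) implies that in every call
$$\epsilon\mu(S)/2\le w_v(S)\le2\epsilon\mu(S)+\tau_v/4.\tag{3}$$

## B Proofs of Theorems 1 and 2

We prove that prices bound the advantage of $\pi$, and that the learner's own improvement bounds the prices. Together these facts show that each epoch makes progress.

### B.1 Guarantees at the leaves

**Lemma 4.** Condition on the history before a call to $\mathtt{Search}_0$ and on its inputs. Let $G_0$ be the average of $\sum_aq_a\Delta_a$ over its rounds.

(a) For each leaf $a$, with probability at least $1-2\delta$,
$$A_a(R_a)\le\nu_{\le a}(S_a)+\epsilon\mu(S_a)+\tau_a .$$

(b) The total price satisfies
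$$\mathbb E\sum_a\|\nu_a\|\le\Lambda\Big(\mathbb EG_0+\epsilon+\frac{10\Lambda}n\sum_a\frac{\mu(R_a)}{\tau_a}\Big).$$

*Proof.* Fix a leaf $a$ and drop its subscript where convenient. We first show that $W_0+\sum_SW_S$ is a positive supermartingale. Its initial value is $1+\delta$.

Condition on the past and on $(x,\ell)$, with $x\in R_a$, and put $z=g-P$. Always $z\le2$. If $U\notin I_a$ then $|z|\le2$. If $U\in I_a$, which has probability $q$, then $q|z|\le3/2$. Since $q\le1/2$, it follows that
$$q|z|\le3/2,\qquad q\,\mathbb Ez^2\le2+9/4\le5 .$$
We have $e^u\le1+u+u^2$ for $u\le1$, and $\omega\sum_{S\ni x}W_S=qW_0$. So the expected increase of $\sum_SW_S$ is at most $W_0(\eta q\,\mathbb Ez+5\eta^2)$, which is exactly the expected decrease of $W_0$. The weight $W_0$ stays positive because $|\eta qz+5\eta^2|\le2\eta$.

*Part (a).* Let $e_t=\mathbf 1\{x_t\in R_a\cap S_a\}$, and define $Y_t=e_t(\omega g+1-\omega)$ using the values of round $t$.

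With probability at least $1-\delta$, the final value of $W_{S_a}$ is at most $2/\delta$. In that case
$$\sum_te_t\,\omega(g-P)\le\eta^{-1}\ln(2|\mathcal S|/\delta^2).$$
If $\omega<1$, then $Q_a=1/2$ and $P=1$. Hence $Y_t=e_t\omega(g-P)+e_tP$, and
$$\sum_tY_t\le n\,\nu_{\le a}(S_a)+\eta^{-1}\ln(2|\mathcal S|/\delta^2).\tag{4}$$

We next bound $\sum_tY_t$ from below. When $e_t=1$, write $-\eta Y_t=u-u'$, where
$$u=\frac{\eta\omega y\,\mathbf 1\{U\in I_a\}}{q+\eta}\in[0,1],\qquad u'=\eta\big(2\omega y\,\mathbf 1\{U>\tfrac12\}+1-\omega\big)\in[0,2\eta].$$
Then $e^{u-u'}\le1+u+u^2-u'+4\eta^2$. Given the past and $(x,\ell)$,
$$\mathbb E[u+u^2]\le\eta\omega\ell(a)\,\frac q{q+\eta}\Big(1+\frac\eta{q+\eta}\Big)\le\eta\omega\ell(a),\qquad\mathbb Eu'=\eta(\omega\ell_\beta+1-\omega).$$
Since $\omega\Delta_a+1-\omega\ge\Delta_a$, averaging over $(x,\ell)$ gives
$$\mathbb E[e^{-\eta Y_t}\mid\text{past}]\le\exp\big(-\eta A_a(R_a)+4\eta^2\mu(S_a)\big).$$
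By Markov's inequality, with probability at least $1-\delta$,
$$nA_a(R_a)\le\sum_tY_t+4\eta n\mu(S_a)+\eta^{-1}\ln(1/\delta).$$
Part (a) follows from this and (4), using (2), $4\eta\le\epsilon$ and $\Lambda/(n\eta)=\tau_a$.

*Part (b).* By Jensen's inequality, the final weight satisfies $\mathbb E\ln W_0\le\delta$. In a round with $x\in R_a$, the increment of $\ln W_0$ is at least $-\eta qz-9\eta^2$, because $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$. Also,
$$\mathbb E[qg\mid\text{past},x,\ell]=q\ell_\beta-\frac{q^2\ell(a)}{q+\eta}\le q\Delta_a+\eta .$$
Summing over the rounds and dividing by $n\eta$ gives
$$\frac1n\mathbb E\sum_tq_aP_a\le\frac1n\mathbb E\sum_tq_a\Delta_a+10\eta_a\mu(R_a)+\delta\epsilon.\tag{5}$$

The function $\phi$ is increasing, and $\phi'=2\ln(1+1/\epsilon)(\phi+\epsilon)$. So in every round
$$P_N=\int_0^{Q_N}\phi'\le\Lambda\Big(\sum_aq_aP_a+\frac\epsilon2\Big).$$
The total price is the average of $P_N$ over the rounds. Sum (5) over $a$ and use $N\delta\le1/2$. ∎

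### B.2 Guarantees for one epoch

Let $Z$ be the total mass returned by $\mathtt{Search}_s$. Let $G$ be the average of $G_0$ over the $J$ calls of height zero. Always $0\le Z\le J$ and $|G|\le1$.

**Lemma 5.** In every call of positive height, each list $V_v$ is empty at the end.

*Proof.* The measure $\nu'_v$ is supported on $R_v\setminus H_v$, where $4BM_v\rho_v\le1$. A candidate survives an iteration only if $B\nu'_v(S)/w_v(S)>1$. When $M_v>0$, the surviving fraction is therefore at most
$$B\int\rho_v\,d\nu'_v\le\frac{\|\nu'_v\|}{4M_v}.$$
So in such an iteration either $|V_v|$ at least halves or $M_v$ at least triples.

Suppose some candidate survives all $\Lambda$ iterations. After the first, $M_v>\tau_v/(8B)\ge1/n$ by (1). At all times $M_v\le J\le T/n$. Hence $\Lambda\le1+\log_2|\mathcal S|+\log_3T$, contrary to the definition of $\Lambda$. ∎

**Lemma 6.** With probability at least $1-1/T$, the output $\nu$ of every call of every height $i$ satisfies, for all nodes $v$ of that height,
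$$A_v(R_v)\le\nu_{\le v}(S_v)+4^i\epsilon\mu(S_v)+\tau_v.\tag{6}$$

*Proof.* Consider one iteration of a call of height $i\ge1$, and a node $v$ of that height. For each child $b$ of $v$, put
$$z_b=A_b(R_v\setminus H_v)-\nu'_{<v}(S_b)-4^{i-1}\epsilon\mu(S_b)-\frac{w_v(S_v)}B-\frac{\tau_v}{4B}.$$

We claim that, given the state before the test call, the vector $(z_b)$ is independent of the variables $(\xi_b)$ drawn for the children of $v$. The timing of calls is deterministic, so we may generate $(x_t,\ell_t)$, $U_t$ and a draw from $\beta(x_t)$ in advance for each round. Then:

- A leaf's allocation and price depend only on the context, its own state and the allocations to its left.
- Its update uses $y$ only when $U\in I_a$ or $U>1/2$. Leaves to its right cannot affect the action in either case.
- An internal node uses only the prices of its own leaves.

So $\nu'_{<v}$ is determined by the earlier state, the variables generated in advance, and the exponentials drawn in subtrees to the left of $v$. This proves the claim.

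Call the test *misleading* for $v$ if $\sum_bz_b>\tau_v/4$ and yet $z_b\le\tau_v\xi_b/(4\Lambda)$ for every child $b$. Given any $(z_b)$ satisfying the first condition, the second has probability
$$\exp\Big(-\frac{4\Lambda}{\tau_v}\sum_b\max\{z_b,0\}\Big)\le e^{-\Lambda}\le\delta .$$
The epoch has at most $2J\le T$ calls. Outside an event of probability $3NT\delta+\delta\le1/T$, no test is misleading, the inequality of Lemma 4(a) always holds, and $\mathcal E$ holds. We prove (6) in this case by induction on $i$.

*Base case.* For $i=0$, (6) is Lemma 4(a).

*Inductive case.* Since $S_v\in\mathcal S$, Lemma 5 gives an iteration in which $S_v$ is removed. In that iteration $\nu'_v(S_v)\le w_v(S_v)/B$, so every child $b$ satisfies
$$\nu'_{\le b}(S_b)\le\nu'_{<v}(S_b)+w_v(S_v)/B.$$
Its test tolerance is at most $\tau_v/(4B)+\tau_v\xi_b/(4\Lambda)$. The inductive hypothesis thus gives $z_b\le\tau_v\xi_b/(4\Lambda)$ for all $b$.

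As the test is not misleading, $\sum_bz_b\le\tau_v/4$. The sets $S_b$ partition $S_v$, so this reads
$$A_v(R_v\setminus H_v)\le\nu'_{<v}(S_v)+4^{i-1}\epsilon\mu(S_v)+w_v(S_v)+\tau_v/2 .$$
Summing the inductive hypothesis over the children in the full call of the same iteration gives
$$A_v(R_v\cap H_v)\le\nu''_{\le v}(S_v)+4^{i-1}\epsilon\mu(S_v)+\tau_v/4 .$$
Add these inequalities. Then (6) follows from $\nu'+\nu''\le\nu$, the upper bound in (3), and $2\cdot4^{i-1}+2\le4^i$. ∎

**Lemma 7.** $\mathbb EZ\le\Gamma(\mathbb EG+2\epsilon)$.

*Proof.* First condition on a value of $\hat\mu$ for which $\mathcal E$ holds. Define the *load* of a call of height $i$ by
$$\kappa=(B\Lambda^2)^i\sum_v\frac{\mu(R_v)}{\tau_v}.$$
We bound it for the three kinds of call.

The initial call has load $N\Lambda^{2s}/\epsilon\le NJ^2/\epsilon$.

In a test call, (2) gives
$$\mathbb E[\tau_v/\tau_b]\le1+4\Lambda\,\mathbb E\min\{B,1/\xi_b\}\le1+4\Lambda(2+\ln B)\le\Lambda^2 .$$
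Each node has $B$ children, so the expected load of a test call is at most that of its caller.

In a full call, Markov's inequality and (3) give
$$\mu(H_v)\le4BM_v\int\rho_v\,d\mu\le8BM_v/\epsilon .$$
Also $\sum_vM_v\le Z$. By (1), a full call of height $i-1$ therefore has load at most
$$(B\Lambda^2)^{i-1}\cdot B\cdot\frac{8BZ}\epsilon\cdot\frac{(4B)^{s-i+1}}\epsilon\le\frac{8B^2NJ^2Z}{\epsilon^2}.$$

By induction down the recursion, every call has $\mathbb E\kappa\le8B^2NJ^2(\mathbb EZ+\epsilon)/\epsilon^2$. Summing Lemma 4(b) over the $J$ calls of height zero gives
$$\mathbb EZ\le\Lambda J(\mathbb EG+\epsilon)+\frac{80\Lambda^2B^2J^3N}{n\epsilon^2}(\mathbb EZ+\epsilon).$$
The fraction is at most $1/2$, so $\mathbb E[Z-\Gamma G]\le(\Gamma+1)\epsilon$.

Finally, $\mathcal E$ fails with probability at most $\delta\le\epsilon/4$, and always $Z-\Gamma G\le2\Gamma$. Removing the conditioning proves the lemma. ∎

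**Proposition 8.** The expected regret of TAP against every $\mathcal S$-policy is at most $120B(2\Lambda)^{4s+3}\sqrt{NT}$.

*Proof.* Apply Lemma 6 at the root and use $1/T\le\epsilon$. Together with Lemma 7, this gives
$$\mathrm{gap}(\beta)\le\mathbb EZ+(4^s+2)\epsilon\le\Gamma(\mathbb EG+3\epsilon).$$
The expected average loss during step 4 of Algorithm 1 is $\lambda_0(\beta)-\mathbb EG$. This is also the expected loss of the next baseline $\beta'$. Hence
$$\mathbb E\,\mathrm{gap}(\beta')\le(1-1/\Gamma)\,\mathrm{gap}(\beta)+3\epsilon .$$
By induction, the baseline of epoch $k$ has expected gap at most $6\Gamma\epsilon_k$. The expected average regret in epoch $k$ is then at most $6\Gamma\epsilon_k$, including in the final incomplete epoch.

Epoch $k$ has length $t_k\le\Xi/\epsilon_k^2$, where $\Xi=400\Lambda^2B^2J^4N$. Its regret is thus at most $6\Gamma\sqrt{\Xi t_k}$. A completed epoch has $e^{k/\Gamma}\le\epsilon_k^{-2}\le T$, so there are at most $\Gamma\ln T+2\le\Gamma\Lambda$ epochs. By Cauchy–Schwarz the total regret is at most $6\Gamma\sqrt{\Xi\Gamma\Lambda T}$, which implies the stated bound. ∎

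### B.3 Proof of Theorem 1

We may assume $K\le T$, since otherwise the bound is trivial. Set
$$s=\Big\lceil\sqrt{\ln K/\ln\bar L}\,\Big\rceil,\qquad B=2^{\lceil D/s\rceil}.$$
Then $K\le N\le2^sK$ and $B\le2\exp(\sqrt{\ln K\ln\bar L})$. Put the $K$ actions, in order, on the first $K$ leaves of the hierarchy, and label the others arbitrarily.

Every nonempty region of a policy in $\mathcal F_K$ is the region of a node of its binary tree. It is therefore an intersection of at most $D$ sets of the form $\{f=\mathtt{left}\}$ or $\{f=\mathtt{right}\}$. Let $\mathcal S$ consist of all such intersections and $\emptyset$. Then $\ln|\mathcal S|=O(DL)$, so $\Lambda=O(\bar L^2)$. Proposition 8 bounds the regret by $B\bar L^{O(s)}\sqrt{KT}$, as required.

Now let $\mathcal F$ have VC dimension $d$. Play arbitrarily for $m=\lceil\sqrt{KT}\rceil$ rounds, and keep one classifier for each labelling of their contexts. By Sauer's lemma, the resulting class has logarithmic size $O(d\ln T)$.

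By the $\epsilon$-net theorem for symmetric differences [18], with probability at least $1-1/T$ any two classifiers that agree on the sample disagree with probability $O(d\ln T/m)$. Replacing all $K-1$ classifiers of a tree then changes its loss by $O(Kd\ln T/m)$. Running TAP with the finite class adds regret $O(d\ln T\sqrt{KT})$, which the bound absorbs. ∎

### B.4 Proof of Theorem 2

We may assume $h\ge1/T$. Truncating a tree to depth $D=\lceil\log_2(T/h)\rceil$ changes its smoothed loss by at most $1/T$. So it suffices to compete with each $\pi\in\mathcal F_{2^D}$.

Form a list of $\lceil h^{-1}\ln T\rceil$ independent uniform points of $[0,1]$, followed by $O(1/h)$ fixed points that together meet every window. Let $r(a)$ be the first point of the list in the window of $a$.

A given window misses all the random points with probability at most $1/T$. Otherwise $r(a)$ is uniform in it. Therefore
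$$\mathbb E\,\lambda_0(r\circ\pi)\le\lambda_h(\pi)+1/T .$$

The map $r$ is nondecreasing. Indeed, if $a<a'$ and $r(a)>r(a')$, then both points lie in both windows, so each precedes the other in the list.

Place the sorted points on the leaves of a hierarchy. Each region of $r\circ\pi$ then has the form $\{x:\pi(x)\in I\}$, where $I$ is a range of consecutive leaves of $\pi$. Such a set is determined by the two ends of $I$ and the at most $2D$ classifiers on the paths to them. So all regions lie in a known family with $|\mathcal S|\le4^D|\mathcal F|^{2D}+1$.

Choose $s$ and $B$ as in Section B.3, now for $O(h^{-1}\ln T)$ actions. Apply Proposition 8 given the list, and average over the list. ∎

## C Proof of Theorem 3

We hide a good tree among decoys at every scale. Recognizing a good block will require examining many of its sub-blocks.

Set
$$k=\lfloor\sqrt L\rfloor,\quad s=\Big\lfloor\sqrt{\ln K/\ln L}\Big\rfloor,\quad B=2^{\lfloor(D-1)/s\rfloor},\quad N=B^s,\quad p=\frac1{8B},$$
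$$\epsilon=\sqrt{\frac{Nk^{s+1}}{2T}},\qquad n_0=\lceil k/\epsilon^2\rceil,\qquad\delta=T^{-4}.$$
Then $s\ge1$ and
$$2^{-s}K\le N\le K/2,\qquad k^{2s}\le L^s\le K^{1/s}\le2B,\qquad T/n_0\le Nk^s/2.\tag{7}$$
These inequalities and $T\ge K^3$ give $\epsilon<1/2$. Taking $C$ large makes $k/\ln T$ and $B/\ln T$ as large as we need.

### C.1 Short lists that look random

The *null law* on $B\times B$ binary matrices has independent Bernoulli$(p)$ entries. The null law on *tables* $y\in\{\pm1\}^{T^4}$ is uniform. A *key* $\chi\in\{\pm1\}^{T^4}$ generates a table with independent entries of means $2\epsilon\chi(z)$.

**Lemma 9.** There are a list $\mathcal M$ of matrices and a list $\mathcal G$ of keys, each of length at most $e^{L/4}$, with the following properties.

(a) Every matrix in $\mathcal M$ has a *matching*: at least $B/64$ ones in distinct rows and columns. The list $\mathcal G$ is invariant under negation.

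(b) For any adaptive reader of at most $kB$ entries, the transcripts under a uniform member of $\mathcal M$ and under the null law are within total variation distance $\delta$.

(c) The same holds for readers of at most $n_0$ entries of a table generated by a uniform member of $\mathcal G$.

*Proof.* Draw $m$ matrices from the null law and $m$ uniform keys, all independently. A *pattern* is an assignment of values to some entries. For a fixed pattern, let $X_j$ be its probability under the $j$th matrix or key, divided by its null probability.

The $X_j$ are independent and nonnegative, with mean one. If $\mathbb EX_j^2\le V$, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Chernoff's method give
$$\Pr\Big(\frac1m\sum_jX_j<1-\frac\delta3\Big)\le\exp\Big(-\frac{m\delta^2}{18V}\Big).$$

We apply this to two kinds of pattern:

- For matrix patterns with at most $kB$ entries and at most $k$ ones, $\mathbb EX_j^2\le p^{-k}(1-p)^{-kB}\le(10B)^k$.
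- For table patterns with at most $n_0$ entries, $\mathbb EX_j^2\le(1+4\epsilon^2)^{n_0}\le e^{4k+1}$.

There are at most $3^{B^2}+3^{T^4}$ patterns. So we can choose $m$ with $\ln m=O(k\ln T)$ such that, with probability at least $3/4$, each of these patterns has at least $1-\delta/3$ times its null probability.

An adaptive transcript specifies a pattern, so (c) follows. Under the null law, a matrix reader sees more than $k$ ones with probability at most $(e/8)^k\le\delta/3$. Hence (b) holds with $2\delta/3$ in place of $\delta$.

For (a), greedily match the first $B/2$ rows of a null matrix. Whatever happened earlier, each row finds a one in an unused column with probability at least $1-e^{-1/16}>1/17$. By Chernoff's bound, fewer than $B/64$ rows are matched with probability $e^{-\Omega(B)}\le\delta/12$.

Thus, with probability at least $3/4$, at most a $\delta/3$ fraction of our matrices lack a matching. Delete them, which costs $\delta/3$ in (b). Append the negation of every key, which preserves (c). Finally, $k\ln T\le L/\sqrt C$, so both lists are short enough. ∎

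### C.2 The instance and a good tree

A context $(u,z)$ is uniform on $[B]^s\times[T^4]$, and we call $u$ its *row*. Index the $2N$ nodes at depth $\log_2(2N)$ of the binary tree by pairs $(v,\sigma)\in[B]^s\times\{\pm1\}$, in lexicographic order. All actions in the dyadic interval of such a node will have the same loss, so we treat these pairs as the actions.

A *block* of height $i$ is a pair consisting of a prefix of $u$ and a prefix of $v$, both of length $s-i$. When $i\ge1$, its children form a $B\times B$ array. We give the blocks random bits, from the top down and with independent draws:

- The root block has bit $1$.
- The children of a block with bit $1$ receive a uniform matrix from $\mathcal M$.
- The children of a block with bit $0$ receive a null matrix.

A height-zero block $(u,v)$ with bit $1$ receives a uniform key $\chi\in\mathcal G$. The loss of $(v,\sigma)$ at context $(u,z)$ is then Bernoulli with mean $\frac12-\epsilon\sigma\chi(z)$. If the bit is $0$, the mean is $\frac12$.

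Fix a matching in each matrix of $\mathcal M$. The base class $\mathcal F$ consists of:

- the two constants;
- the map $(u,z)\mapsto\chi(z)$ for each $\chi\in\mathcal G$;
- for each $j\le s$ and each matrix in $\mathcal M$, each binary digit of the column matched to $u_j$, using the first column if $u_j$ is unmatched.

This class does not depend on the random instance, and $|\mathcal F|\le2+(D+1)e^{L/4}\le e^L$.

Call the root block *planted*, and recursively call the matched children of a planted block planted. Planted blocks have bit $1$. Those of the same height have distinct $u$-prefixes and distinct $v$-prefixes.

We can therefore build a tree $\pi\in\mathcal F_K$ without conflicts. Below the $v$-prefix of each planted block, install the digit classifiers of its matrix, or its key if its height is zero. Use constants elsewhere.

At least a $64^{-s}$ fraction of the rows reach a planted block of height zero, where their mean loss is $\frac12-\epsilon$. Every other row reaches a block that has bit $0$ or has a key independent of $\pi$. Since $\mathcal G$ is invariant under negation, its mean loss averaged over the instance is $\frac12$. Hence
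$$\mathbb E\,\lambda_0(\pi)\le\tfrac12-64^{-s}\epsilon.\tag{8}$$

### C.3 What the learner can find

The values $z_1,\dots,z_T$ are distinct except with probability $T^{-2}$. Condition on distinct values. Give each height-zero block a table $y$, generated by its key if its bit is $1$ and null otherwise. Playing $(v,\sigma)$ at $(u,z)$ is then equivalent to reading a fresh entry of the table of $(u,v)$ and suffering loss $(1-\sigma y(z))/2$.

Regard table entries as the children of their block. We say that:

- an entry *opens* when it is read;
- a height-zero block opens when $n_0$ of its entries have opened;
- a higher block opens when $kB$ of its children have opened.

At most $T/(n_0(kB)^i)$ blocks of height $i$ ever open. By (7), the root never does.

We compare the interaction with a *lazy process*, in which a block's bit is consulted only when the block opens. While a block is closed, each of its children receives a fresh null value upon opening. When the block opens, we consult its bit and draw its remaining children from their true conditional law, given that bit and the values already assigned. If those values are impossible, the choice is arbitrary.

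**Lemma 10.** The learner's transcripts in the true and lazy processes are within total variation distance $T\delta$.

*Proof.* Make the blocks lazy one at a time, in order of increasing height. When we reach a block, all lower blocks are already lazy, so its children's values are consulted only as they open.

Condition on the block's bit. The rest of the process is then an adaptive reader of its children, using randomness independent of them. Up to and including the moment the block opens, this reader sees at most $kB$ values, or $n_0$ at height zero.

Replacing these values by null values changes nothing if the bit is $0$. If the bit is $1$, it costs at most $\delta$, by Lemma 9. After the block opens, both processes continue by the same conditional law. There are at most $2N^2\le T$ blocks, and the lemma follows. ∎

We now work in the lazy process. Call a block a *discovery* if it opens with bit $1$ at a time when its parent is closed or has bit $0$. In either situation its bit is a fresh Bernoulli$(p)$ variable. So the expected number of discoveries of height $i$ is at most $pT/(n_0(kB)^i)$.

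A block of height $i$ covers $B^i$ rows. By (7), the expected fraction of rows ever covered by discoveries is at most
$$\frac1N\sum_{i\ge0}\frac{pT}{n_0k^i}\le pk^s\le\frac1{4k^s}.$$

Every open block with bit $1$ is a discovery or descends from an earlier one. If the row $u_t$ is not yet covered, the entry read in round $t$ is therefore a uniform sign. Otherwise its conditional mean has absolute value at most $2\epsilon$.

The row $u_t$ is uniform and independent of the past. So the expected total loss in the lazy process is at least $T/2-\epsilon T/(4k^s)$. Returning to the true process, and allowing repeated values of $z$, changes this by at most $T(T\delta+T^{-2})\le1$.

Combining this with (8), the regret averaged over the instance is at least
$$\Big(64^{-s}-\frac1{4k^s}\Big)\sqrt{\frac{NTk^{s+1}}2}-1\ \ge\ \sqrt{KT}\,k^{s/4},$$
where we used $N\ge2^{-s}K$ and that $k$ exceeds a large constant. Since $s\ge\frac12\sqrt{\ln K/\ln L}$ and $\ln k\ge\frac13\ln L$, some instance gives the first claim.

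For the second claim, the losses are constant on each interval $[j/K,(j+1)/K)$. Append to $\pi$ one level of constant $\mathtt{right}$ classifiers. The new tree outputs the midpoints of these intervals, so its $h$-smoothed loss equals $\lambda_0(\pi)$ whenever $h\le1/(2K)$. The same lower bound follows. ∎
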